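\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sign}{\operatorname{sign}}

\title{When Does Private Learning Need Public Anchors:\\ Noise Anchors for a Dense Gaussian First Layer\\ and Conditional Hardness Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

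\begin{document}
\maketitle

\begin{abstract}
Gradient embedding perturbation (GEP) uses public anchor samples to reduce the cost of privately training large models. We ask when such samples are needed. Consider any model that reads a $d$-dimensional unit input only through a dense layer with fresh Gaussian initialization. This layer receives SGD-type updates, and the rest of the model and its optimizer are arbitrary. We give a $\rho$-zCDP mechanism that uses no public data and no distributional or low-rank assumption. From $\tilde O(\sqrt d/(\alpha^2\sqrt\rho))$ samples, it releases the clipped gradient of every step with root-mean-square error $\alpha$. The gradient is taken after an arbitrarily small Gaussian smoothing $\eta$ of the first layer's output. The sample size is optimal up to logarithms in the worst case over models, is polylogarithmic in the width and the number of steps, and does not depend on the rest of the model. The running time is polynomial for every fixed $\alpha$ and $\eta$.

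Assuming that sparse parities with noise are hard to learn, we prove two limits. First, in this generality the time cannot also be polynomial in $1/\alpha$. Second, for worst-case given weights, anchors are computationally necessary. We construct a two-layer ReLU network of width $N$ and a task on which every polynomial-time private learner without anchors needs $\Omega(\sqrt N)$ samples to exceed $51\%$ accuracy. One GEP step with the residual discarded reaches $99\%$ from $O(1)$ unlabeled anchors and $O(\sqrt{\log(1/\delta)})$ private samples.
\end{abstract}

\section{Introduction}

Differentially private (DP) training usually clips the individual gradients and adds isotropic Gaussian noise to their average \citep{abadi}. Suppose that we want to keep this noise below a fraction $\alpha$ of the clipping norm for $T$ steps, in a model with $p$ parameters. At a constant privacy level, such \emph{gradient perturbation} needs about $\sqrt{pT}/\alpha$ samples. \citet{yu} call this growth with $p$ the dimensional barrier. Their method, \emph{gradient embedding perturbation} (GEP), reduces it by projecting the private gradients onto a subspace computed from public \emph{anchor} samples.

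It is not clear what the anchors contribute. The analysis of \citet{yu} draws anchor gradients and private gradients from one distribution, yet their experiments train on MNIST with randomly labeled ImageNet images as anchors. Moreover, anchors are not statistically necessary for removing $p$. Private multiplicative weights releases gradients from about $\sqrt d/\alpha^2$ samples, where $d$ is the dimension of the \emph{input} \citep{hr,ullman15,ghazi}. However, it enumerates all possible inputs, and so takes time exponential in $d$. The question behind GEP is therefore a computational one:

\begin{center}
\emph{Can a polynomial-time private learner manufacture its own anchors?}
\end{center}

The answer depends on the first layer. When that layer is dense and freshly initialized, we show that anchors can be made of noise. Our mechanism, \emph{Noise Anchor Reweighting} (NAR), privately finds about $1/\alpha^2$ input directions. It places a grid on these directions and fills the remaining part of each grid point with Gaussian noise. At each step it releases a privately weighted average of the gradients of these anchors.

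The intuition is as follows. Once the few directions that many inputs share are removed, the residual inputs are nearly orthogonal on average. A Gaussian layer maps them to weakly correlated Gaussian vectors. No function of these vectors can increase their correlation, whatever their dimension. Hence the average gradient barely changes when the residuals are replaced by fresh noise. This remains true throughout training, because the released gradients never use the part of the initialization that acts on the residuals.

The result has several restrictions. The first layer must be dense, so the convolutional networks in the experiments of \citet{yu} are not covered. The error is measured relative to the clipping norm, and the estimator is biased. The exponent of the running time grows like $1/\alpha^2$. Thus NAR settles a complexity question and is not a practical method, and it is faster than enumeration only when $1/\alpha^2$ is well below $d$.

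Our contributions, summarized in Table~\ref{tab:main}, are the following. (1) We prove a noise replacement theorem for every dataset of unit inputs and every architecture that follows a dense Gaussian first layer. (2) We use it to release slightly smoothed gradients without public data, with a nearly optimal number of samples, in polynomial time for each fixed accuracy and smoothing level. (3) Under the sparse LPN assumption, we rule out a polynomial dependence of the time on $1/\alpha$ for general architectures. (4) Under the same assumption, we show that for worst-case weights a $\sqrt{\text{width}}$ barrier holds against \emph{every} efficient private learner, already for two-layer ReLU networks, and that a constant number of real anchors removes it.

\begin{table}[t]
\centering\small
\caption{Releasing gradients with error $\alpha$ without public data. Privacy parameters and logarithms are omitted. The last row assumes sparse LPN.}
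\label{tab:main}
\begin{tabular}{llll}
\toprule
Method & Weights & Samples & Time\\
\midrule
Gradient perturbation & any & $\sqrt{pT}/\alpha$ & polynomial\\
Multiplicative weights & any & $\sqrt d/\alpha^2$ & exponential in $d$\\
NAR (Theorem~\ref{thm:main}) & fresh Gaussian first layer & $\sqrt d/\alpha^2$ & polynomial for fixed $\alpha,\eta$\\
Any (Theorem~\ref{thm:hard}) & worst-case ReLU, width $N$ & $\Omega(\sqrt N)$ for a constant $\alpha$ & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Earlier work falls into two groups. One avoids the dimension by using auxiliary information. The other studies the computational cost of answering many private queries.

In the first group, \citet{yu} and \citet{zhou} project gradients onto a public subspace, and \citet{gu} study how to choose the public dataset. \citet{ullah} obtain dimension-free rates for generalized linear models from unlabeled samples of the private distribution. \citet{gaucher} show that dimension-free private mean estimation is impossible when the covariance is unknown. We avoid that obstacle by using the known map from inputs to gradients. \citet{zw} study data-free probes as preconditioners. Private PCA \citep{dttz} was already used for preprocessing by \citet{abadi}. Our replacement theorem is close in spirit to the conditional Gaussian equivalence of \citet{dandi}, which concerns two-layer networks on Gaussian data. Its proof uses the classical Hermite argument for Gaussian maximal correlation.

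In the second group, \citet{dnrrv} connect the hardness of private query release to traitor tracing. \citet{ullman13} encrypts a fingerprinting code to show that answering $n^{2+o(1)}$ queries is hard, even for constant-depth circuits under a stronger assumption. \citet{bz} separate efficient private learning from efficient learning by order-revealing encryption. Our lower bound follows Ullman's plan and uses the fingerprinting method \citep{buv} with the prior of \citet{su}. The new point is that one ReLU neuron decrypts well enough. \citet{daniely} earlier used random XOR instances to prove hardness for learning halfspaces. We know of no earlier polynomial-time guarantee like Theorem~\ref{thm:main}, nor of an earlier hardness result for privately releasing the gradient of a two-layer network.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Gradients are viewed as vectors, so their matrix blocks carry the Frobenius norm $\|\cdot\|_F$. The dataset is $\{(x_i,y_i)\}_{i=1}^n$, with unit vectors $x_i\in\R^d$ and labels in a finite set $\cY$. Two datasets are neighbors if one record is replaced.

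\begin{definition}[zCDP, \citealp{bs}]
A mechanism is $\rho$-zCDP if, for every $a>1$, the R\'enyi divergence of order $a$ between its output distributions on neighboring datasets is at most $a\rho$.
\end{definition}

The parameter $\rho$ adds under composition and becomes $g^2\rho$ for groups of $g$ records. For $\epsilon\le1$ and $\delta\le1/e$, the choice $\rho=\epsilon^2/(9\log(1/\delta))$ implies $(\epsilon,\delta)$-DP \citep{bs}. We take $\rho<1$. As usual, we ignore the rounding of real numbers to polynomially many bits.

\paragraph{Models.} The loss is $F(Wx,\omega,y)$, where $W\in\R^{N\times d}$ is the first layer and $\omega$ holds all other parameters. An individual gradient has the form $(bx^\top,c)$, where $(b,c)$ is the gradient of $F$ in its first two arguments. After clipping to norm one, $(b,c)$ is still a function of $(Wx,\omega,y)$. We therefore describe everything after the first layer, at a given step, by a measurable map
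\[
H:(u,y)\mapsto(b,c),\qquad \|H(u,y)\|\le1 .
\]
We assume nothing else about $H$. Write $(b,c)\diamond x=(bx^\top,c)$. For a smoothing level $\eta\in(0,1]$, the target gradient is
\begin{equation}\label{eq:target}
g(W,H)=\frac1n\sum_{i=1}^n\E_{\xi\sim\cN(0,I_N)}\big[H(Wx_i+\eta\xi,y_i)\big]\diamond x_i .
\end{equation}
The smoothing lets us treat discontinuous gradients, such as those of ReLU networks. If $H$ is $\Lambda$-Lipschitz, then (\ref{eq:target}) is within $\Lambda\eta\sqrt N$ of the unsmoothed gradient. Our sample size depends only polylogarithmically on $1/\eta$.

\begin{definition}[Training from scratch]\label{def:scratch}
A matrix $Z\in\R^{N\times d}$ with independent $\cN(0,1)$ entries is drawn independently of the dataset. At each step $t\le T$, an optimizer chooses $D_t$ and $H_t$ from its own randomness and the earlier releases. The rows of $D_t$ must lie in the span of the rows of the first-layer blocks released so far, and $\|D_t\|\le M$. The mechanism sees $Z,D_t,H_t$ and releases $\tilde g_t$. It has \emph{error $\alpha$} if, for every dataset, optimizer and step,
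\[
\E\|\tilde g_t-g(W_t,H_t)\|^2\le\alpha^2,\qquad W_t=Z+D_t .
\]
Privacy is required of the whole sequence of releases, for every $Z$ and every optimizer.
\end{definition}

This covers SGD with momentum on the first layer and any optimizer on the other layers. A different initial scale, or weight decay, multiplies $W_t$ by a scalar that can be absorbed into $H_t$. Initial pre-activations have unit variance, so $\eta$ is a relative noise level.

We use the following version of private multiplicative weights (PMW). It is the zCDP theorem for online linear vector queries in \citet{ghazi}, with no public features.

\begin{lemma}[\citealp{ghazi}]\label{lem:pmw}
Let a dataset consist of $n$ elements of a finite set $\cU$, and let $\rho\in(0,1)$ and $\lambda\in(0,1/2)$. There is a $\rho$-zCDP mechanism that answers $T$ adaptively chosen queries $f_t$, each mapping $\cU$ to a Euclidean unit ball. With probability $1-\lambda$, every answer is within
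\[
O\Big(n^{-1/2}(\log|\cU|/\rho)^{1/4}\sqrt{\log(Tn/(\lambda\rho))+\log\log|\cU|}\Big)
\]
of the average of $f_t$ on the dataset.
\end{lemma}

That mechanism runs in time polynomial in $n,T,|\cU|$ and the dimension of the queries. Each answer is a convex combination of values of $f_t$, unless the mechanism has halted, in which case we answer zero.

\section{Noise anchor reweighting}

Section~\ref{sec:alg} presents NAR and its privacy guarantee. Section~\ref{sec:res} shows that residual inputs can be replaced by noise. Section~\ref{sec:learn} gives the guarantee for the whole training process.

\subsection{The NAR algorithm and its privacy analysis}\label{sec:alg}

For an orthogonal projection $P$ on $\R^d$, define
\[
r_i=(I-P)x_i,\qquad s_i^2=\|r_i\|^2+\eta^2,\qquad \Sigma(P)=\frac1n\sum_{i=1}^n\frac{r_ir_i^\top}{s_i^2}.
\]
The first stage finds a projection of small rank for which $\|\Sigma(P)\|$ is small. The normalization by $s_i^2$ is needed because later layers may amplify a short residual. It also makes the covariance change whenever $P$ grows. To keep the privacy cost low, a record reports its residual again only when its \emph{level} $\lfloor\log_2(s_i^2/\eta^2)\rfloor$ has dropped. The reports are summed by the binary tree mechanism \citep{dnpr,css}. Set
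\begin{gather*}
\lambda=\frac{\alpha^2}{100},\qquad S=\lfloor\log_2(1+\eta^{-2})\rfloor+1,\qquad K=\Big\lfloor\frac{4S}{\lambda}\Big\rfloor+1,\qquad h=\lfloor\log_2K\rfloor+1,\\
\sigma^2=\frac{4hS^2}{n^2\rho},\qquad \zeta=\frac{\sqrt\lambda\,\eta^2}{\sqrt N+M},\qquad J=\lceil1/\lambda\rceil,\qquad s(z)^2=1+\eta^2-\|z\|^2 .
\end{gather*}

\begin{algorithm}[t]
\caption{Noise anchor reweighting}\label{alg:nar}
\begin{algorithmic}[1]
\STATE \emph{First stage: find the shared input directions.} Set $P=0$.
\FOR{$j=1$ to $K$}
\STATE Let $A_{ij}=r_ir_i^\top/s_i^2$ if $j=1$ or the level of record $i$ has dropped since round $j-1$. Otherwise let $A_{ij}=0$.
\STATE For each dyadic interval $\cI$ ending at $j$, release $\frac1n\sum_i\sum_{l\in\cI}A_{il}$ with $\cN(0,\sigma^2)$ noise in every entry.
\STATE Add the at most $h$ releases that partition $\{1,\dots,j\}$ and symmetrize, obtaining $\tilde\Sigma_j$.
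\STATE If the top eigenvalue of $(I-P)\tilde\Sigma_j(I-P)$ is at most $3\lambda/8$, leave the loop. Otherwise add its eigenvector to the range of $P$.
\ENDFOR
\STATE \emph{Second stage: build the anchors.} Let $k$ be the rank of $P$. Take the grid of spacing $\zeta/\sqrt k$ in the unit ball of the range of $P$ (the origin if $k=0$). Let $\cU$ be its product with $\cY$.
\STATE Round the coordinates of each $Px_i$ toward zero, giving a grid point $\hat z_i$. Start PMW on $\{(\hat z_i,y_i)\}$ with budget $\rho/2$ and failure probability $\lambda$.
\STATE \emph{Third stage: release gradients.}
\FOR{$t=1$ to $T$}
\STATE Draw fresh $\xi_1,\dots,\xi_J\sim\cN(0,I_N)$ and set $f_t(z,y)=\frac1J\sum_{j}H_t(W_tz+s(z)\xi_j,y)\diamond z$.
\STATE Release the answer $\tilde g_t$ of PMW to $f_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:subspace}
Algorithm~\ref{alg:nar} is $\rho$-zCDP, and $P$ has rank at most $\min\{d,K\}$. Moreover, $\|\Sigma(P)\|\le\lambda$ with probability at least $1-\lambda$, provided that
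\begin{equation}\label{eq:n}
n\ge\frac{16hS}{\lambda\sqrt\rho}\Big(2\sqrt d+\sqrt{2\log(K/\lambda)}\Big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:subspace}.

\subsection{An analysis of the residual inputs}\label{sec:res}

The expected gradient of a noise anchor at $z$ is
\[
\Psi(z,y)=\E_{\xi\sim\cN(0,I_N)}\big[H(Wz+s(z)\xi,y)\big]\diamond z .
\]
The next theorem compares these gradients with the real ones. Its bound involves neither the width nor any regularity of $H$.

\begin{theorem}[Noise replacement]\label{thm:replace}
Fix the dataset and an orthogonal projection $P$. Let $W=Z+D$, where $Z$ is standard Gaussian and $D=DP$. If $(ZP,D,H)$ is independent of $Z(I-P)$, then
\[
\E\Big\|g(W,H)-\frac1n\sum_{i=1}^n\Psi(Px_i,y_i)\Big\|^2\le3\|\Sigma(P)\|+\frac1n .
\]
\end{theorem}

\begin{proof}
Condition on $(ZP,D,H)$. By Jensen's inequality, we may replace the expectation in (\ref{eq:target}) by one independent draw $\xi_i$ per record. Put $z_i=Px_i$, so that $s(z_i)=s_i$. Since $Dr_i=0$,
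\[
Wx_i+\eta\xi_i=Wz_i+s_iv_i,\qquad v_i=(Zr_i+\eta\xi_i)/s_i .
\]
The vectors $Wz_i$ are fixed by the conditioning. The $v_i$ are jointly Gaussian with $\E v_iv_j^\top=C_{ij}I_N$, where $C_{ii}=1$ and $C_{ij}=\langle r_i,r_j\rangle/(s_is_j)$ for $i\ne j$. Thus $C$ is the Gram matrix of the vectors $r_i/s_i$ plus a diagonal matrix with entries in $[0,1]$, and $\|C\|\le n\|\Sigma(P)\|+1$.

Let $(b_i,c_i)=H(Wz_i+s_iv_i,y_i)$ and $\psi_i(v_i)=(b_iz_i^\top,c_i)$. Then $\E\psi_i=\Psi(z_i,y_i)$, and the error is the sum of the two orthogonal vectors
\[
\frac1n\sum_i(b_ir_i^\top,0)\qquad\text{and}\qquad\frac1n\sum_i(\psi_i-\E\psi_i).
\]
The squared norm of the first is at most $\|\frac1n\sum_ir_ir_i^\top\|\cdot\frac1n\sum_i\|b_i\|^2\le2\|\Sigma(P)\|$, because $s_i^2\le2$.

For the second, expand $\psi_i=\sum_\nu\hat\psi_i(\nu)\mathrm{He}_\nu$ in the orthonormal Hermite basis on $\R^N$. We have $\E[\mathrm{He}_\nu(v_i)\mathrm{He}_{\nu'}(v_j)]=\mathbf 1\{\nu=\nu'\}C_{ij}^{|\nu|}$. For $m\ge1$, the Schur product theorem gives $(\|C\|I-C)\circ C^{\circ(m-1)}\succeq0$, that is, $C^{\circ m}\preceq\|C\|I$. Hence
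\[
\E\Big\|\frac1n\sum_i(\psi_i-\E\psi_i)\Big\|^2
=\frac1{n^2}\sum_{\nu\ne0}\sum_{i,j}C_{ij}^{|\nu|}\langle\hat\psi_i(\nu),\hat\psi_j(\nu)\rangle
\le\frac{\|C\|}{n^2}\sum_i\E\|\psi_i\|^2\le\|\Sigma(P)\|+\frac1n. \qedhere
\]
\end{proof}

\subsection{Private learning with noise anchors}\label{sec:learn}

NAR evaluates $W_t$ only on the range of $P$. The independence required by Theorem~\ref{thm:replace} therefore holds at every step, however far the weights move.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1/2]$ and $\eta\in(0,1]$. In the setting of Definition~\ref{def:scratch}, NAR is $\rho$-zCDP and has error $\alpha$ for all $n\ge n_0$, where
\[
n_0=\tilde O\Big(\frac{\sqrt d}{\alpha^2\sqrt\rho}\Big).
\]
Here $\tilde O$ hides a polynomial in the logarithms of $d,N,M,T,|\cY|,1/\alpha,1/\eta$ and $1/\rho$. The number of arithmetic operations and evaluations of $H_t$ is at most
\[
\mathrm{poly}(n,p,T,|\cY|)\cdot\Big(\frac{N+M}{\alpha\eta}\Big)^{O(\log(2/\eta)/\alpha^2)} .
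\]
\end{theorem}

The sample size cannot be improved beyond logarithms, even with unlimited time.

\begin{proposition}\label{prop:opt}
Let $\alpha\le1/8$ and $d\ge16$. For a linear loss with $O(1/\alpha^2)$ labels and $T=1$, every $\rho$-zCDP mechanism with error $\alpha$ needs $n=\Omega(\sqrt d/(\alpha^2\sqrt\rho))$.
\end{proposition}

Both proofs are in Appendix~\ref{app:main}. Since $T$ enters only through logarithms, the smoothness constant in the next consequence may be polynomial in the model size.

\begin{corollary}
Let the first layer start at $Z$ and the other parameters start independently of $Z$. Suppose that $\|\nabla F\|\le1$, and that the smoothed empirical loss $L$ is nonnegative and $\Lambda$-smooth with expected initial value at most $L_0$. Run $T=\lceil2\Lambda L_0/\alpha^2\rceil$ gradient steps of size $1/\Lambda$ with NAR, taking $M=T/\Lambda$ and $n\ge n_0$. Then a uniformly random iterate $\theta$ satisfies $\E\|\nabla L(\theta)\|^2\le2\alpha^2$.
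\end{corollary}

\begin{proof}
Smoothness gives $2\Lambda(L(\theta_{t+1})-L(\theta_t))\le-\|\nabla L(\theta_t)\|^2+\|\tilde g_t-\nabla L(\theta_t)\|^2$. Take expectations and sum over $t$.
\end{proof}

\section{When real anchors are necessary}

Theorem~\ref{thm:main} needs a fresh first layer, and its time is exponential in $1/\alpha^2$. We show that the first requirement cannot be dropped and that the time cannot be made polynomial in $1/\alpha$. We use a standard assumption on sparse learning parity with noise (LPN), which goes back to \citet{feige} and \citet{alekhnovich}.

A \emph{noisy $q$-XOR sample} for a key $w\in\{\pm1\}^\kappa$ is a pair $(A,\,e\prod_{l\in A}w_l)$. Here $A$ is a uniform $q$-subset of $[\kappa]$, and $e$ is an independent sign with $\Pr[e=-1]=1/4$. A \emph{random sample} has a uniform sign as its second entry.

\begin{assumption}[Sparse LPN]\label{ass:lpn}
For every integer $s\ge1$ there is an even $q$ with the following property. Every family of polynomial-size circuits has advantage below $1/3$, for all large $\kappa$, in distinguishing $\kappa^s$ noisy $q$-XOR samples for a uniform key from $\kappa^s$ random samples.
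\end{assumption}

Following \citet{yu}, B-GEP denotes GEP with the residual gradient discarded. It projects onto the span of the anchor gradients and adds noise only there. Accuracies below are expected test accuracies, averaged also over the instance.

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass:lpn} holds, and fix $\gamma\in(0,1/4)$. For each $N$ there is a random instance, consisting of a binary classification task $\cD$ and the first layer $W^*$ of a two-layer ReLU network of width $N$ and input dimension $O(N^{1/2+\gamma})$. Let $Q=\lfloor\sqrt N/400^2\rfloor$ and $\delta\le N^{-1/2}$. For $(1,\delta)$-DP algorithms that are given $W^*$, the following hold for all large $N$.
\begin{enumerate}
\item[(a)] Every polynomial-time learner with $n\le Q$ private samples and no anchors has accuracy at most $0.51$. Its output may be any classifier, given as a circuit.
\item[(b)] There is a constant $\alpha_*=\alpha_*(\gamma)>0$ such that, for $\eta\le\alpha_*$, no polynomial-time mechanism releases the hinge-loss gradient at $W^*$ and zero output weights with root-mean-square error $\alpha_*$ on all datasets of size $Q$.
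\item[(c)] One B-GEP step has accuracy at least $0.99$. It uses $O_\gamma(1)$ randomly labeled anchors, with inputs drawn from $\cD$, and $O_\gamma(\sqrt{\log(1/\delta)})$ private samples.
\item[(d)] Without anchors, accuracy $0.99$ is reached in polynomial time from $O_\gamma(\sqrt{N\log(1/\delta)})$ samples, and in exponential time from $N^{\gamma/2}\,\mathrm{polylog}(N/\delta)$ samples.
\end{enumerate}
\end{theorem}

Parts (a) and (d) show that the $\sqrt N$ barrier is tight and is purely computational. Part (a) also covers any anchors that can be generated efficiently from the weights, and any fixed auxiliary dataset. The weights $W^*$ are constructed adversarially, and we do not claim that ordinary pre-training produces them.

The idea is to encrypt in $W^*$ many noisy copies of the table of correct labels. Some inputs are keys, and on such an input each neuron weakly decrypts one entry of one copy. The average gradient then reveals the table. An efficient learner can use only the copies whose keys it holds, and an accurate output identifies those keys. A public anchor supplies a key that needs no protection. The proof is in Appendix~\ref{app:hard}.

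\begin{theorem}\label{thm:fptas}
Suppose that Assumption~\ref{ass:lpn} holds, and fix $C,c>0$ and $\eta\in(0,1]$. In the setting of Definition~\ref{def:scratch}, no $\rho$-zCDP mechanism has both of the following properties, even for $T=2$ and three labels.
\begin{enumerate}
\item[(i)] It has error $\alpha$ whenever $n\ge(d/(\alpha\rho))^C\,p^{1/2-c}$.
\item[(ii)] It runs in time polynomial in $n,p,1/\alpha,1/\rho$ and the circuit sizes of the maps $H_t$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:fptas}, uses a specially built architecture and optimizer. It limits results as general as Theorem~\ref{thm:main}, and says nothing about a particular standard architecture.

\section{Conclusion}

After a fresh dense Gaussian layer, anchors made of noise remove the dimensional barrier for smoothed gradients. They do so with nearly optimal sample size, and in polynomial time for each fixed accuracy and smoothing level. For worst-case given weights, and under sparse LPN, no efficient method can replace real anchors. Two questions remain open: whether a similar replacement holds for convolutional first layers, and whether standard architectures admit a running time polynomial in $1/\alpha$.

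\appendix
\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:subspace}}\label{app:subspace}

The level of a record never increases and takes at most $S$ values. So each record makes at most $S$ nonzero reports. Each report is positive semidefinite, with trace and Frobenius norm at most one.

\paragraph{Privacy.} Fix neighboring datasets. Given the earlier releases, the reports of a record depend on that record alone. Let $\Delta_\cI$ be the difference between the two conditional means of the release for the interval $\cI$. Along every transcript, the intervals of any one length satisfy $\sum_\cI\|\Delta_\cI\|_F\le2S/n$. There are $h$ lengths, so the sum of $\|\Delta_\cI\|_F^2$ over all intervals is at most $4hS^2/n^2=\rho\sigma^2$.

Let $R_\cI$ be the conditional likelihood ratio of this release. Under the second dataset, the successive products of
\[
R_\cI^{\,a}\exp\big(-a(a-1)\|\Delta_\cI\|_F^2/(2\sigma^2)\big)
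\]
form a martingale of mean one. Hence $\E\prod_\cI R_\cI^{\,a}\le\exp(a(a-1)\rho/2)$, and the first stage is $\rho/2$-zCDP. This is the filter argument of \citet{fz}.

Given $P$, neighboring datasets yield neighboring inputs to PMW. The queries $f_t$ depend on the data only through $P$ and earlier answers. Composition gives $\rho$-zCDP.

\paragraph{Utility.} The rank bound is immediate. Let $\Sigma_j=\frac1n\sum_i\sum_{l\le j}A_{il}$. These matrices increase with $j$ and have trace at most $S$. A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. By a union bound and (\ref{eq:n}), with probability $1-\lambda$,
\[
\|\tilde\Sigma_j-\Sigma_j\|\le\sigma\sqrt h\Big(2\sqrt d+\sqrt{2\log(K/\lambda)}\Big)\le\lambda/8\qquad\text{for all }j .
\]
Assume this event. A unit vector $v$ added in round $j$ satisfies $v^\top\Sigma_jv\ge\lambda/4$, and the added vectors are orthonormal. If $K$ vectors were added, the trace of $\Sigma_K$ would be at least $K\lambda/4>S$. So the stopping test succeeds in some round $j$, and then $\|(I-P)\Sigma_j(I-P)\|\le\lambda/2$.

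Let $r_i'r_i'^\top/s_i'^2$ be the last report of record $i$. The projections are nested, so $(I-P)r_i'=r_i$. The level has not dropped since that report, so $s_i'^2\le2s_i^2$. Therefore $\Sigma(P)\preceq2(I-P)\Sigma_j(I-P)$, which gives $\|\Sigma(P)\|\le\lambda$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:opt}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:subspace}. We have $|\cU|\le|\cY|(3\sqrt K/\zeta)^k$ and $k\le K=O(\log(2/\eta)/\alpha^2)$, which gives the running time. Since also $k\le d$, we have $\log|\cU|=\tilde O(d)$. We can therefore choose $n_0$ of the stated order so that, for $n\ge n_0$, condition (\ref{eq:n}) holds, $n\ge1/\lambda$, and the error in Lemma~\ref{lem:pmw} is at most $\sqrt\lambda$.

Condition on a first stage with $\|\Sigma(P)\|\le\lambda$. That stage does not use $Z$, so $ZP$ and $Z(I-P)$ remain independent Gaussian matrices. Every value of $f_t$ has a first-layer block whose rows lie in the range of $P$. The same is then true of every $\tilde g_t$, and so $D_t=D_tP$. Also, $f_t$ uses $W_t$ only through $W_tz=(ZP+D_t)z$. By induction on $t$, the whole run is a function of the data, of $ZP$, and of randomness independent of $Z$. Hence $(ZP,D_t,H_t)$ is independent of $Z(I-P)$.

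Fix $t$ and let $z_i=Px_i$. We pass from $g(W_t,H_t)$ to $\tilde g_t$ in four steps, and bound the root-mean-square error of each.

\emph{Replacement.} By Theorem~\ref{thm:replace}, passing to $\frac1n\sum_i\Psi(z_i,y_i)$ costs at most $2\sqrt\lambda$.

\emph{Rounding.} We have $\|z_i-\hat z_i\|\le\zeta\le\sqrt\lambda$. Let $V_i$ be the total variation distance between $\cN(W_tz_i,s(z_i)^2I)$ and $\cN(W_t\hat z_i,s(\hat z_i)^2I)$. Then $\|\Psi(z_i,y_i)-\Psi(\hat z_i,y_i)\|\le\zeta+2V_i$. The ratio $u=s(z_i)^2/s(\hat z_i)^2$ satisfies $|u-1|\le2\zeta/\eta^2\le1/2$, so $u-1-\log u\le(u-1)^2$. Pinsker's inequality gives
\[
(2V_i)^2\le\frac{\|W_t(z_i-\hat z_i)\|^2}{\eta^2}+\frac{4N\zeta^2}{\eta^4}.
\]
The vector $z_i-\hat z_i$ does not depend on $Z$, so $\E\|W_t(z_i-\hat z_i)\|^2\le(\sqrt N+M)^2\zeta^2=\lambda\eta^4$. Thus $\E(2V_i)^2\le5\lambda$. Passing to $\frac1n\sum_i\Psi(\hat z_i,y_i)$ costs at most $(1+\sqrt5)\sqrt\lambda$.

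\emph{Sampling.} Given the past, $\frac1n\sum_if_t(\hat z_i,y_i)$ is an average of $J$ independent vectors of norm at most one, each with mean $\frac1n\sum_i\Psi(\hat z_i,y_i)$. This step costs at most $\sqrt\lambda$.

\emph{Reweighting.} The error of PMW is at most $\sqrt\lambda$ with probability $1-\lambda$, and is always at most $2$. This step costs at most $\sqrt{5\lambda}$.

The total is $(4+2\sqrt5)\sqrt\lambda\le9\sqrt\lambda$. The first stage fails with probability at most $\lambda$, and the error is then at most $2$. The mean squared error is therefore at most $85\lambda\le\alpha^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $N=\lfloor1/(32\alpha^2)\rfloor$. Let $F(u,y)=u_y$ for $y\in[N]$, and let $F=0$ for one further label. Put $g=\lceil n/N\rceil$ and $m=\lfloor n/g\rfloor$, so that $n/(2g)\le m\le N$. For each $j\le m$, include $g$ copies of $(v_j,j)$, where the $v_j$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. Give any remaining records the further label.

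Row $j$ of the gradient is $(g/n)v_j$. Error $\alpha$ therefore gives an estimate of some $v_j$ with mean squared error at most $\alpha^2n^2/(g^2m)\le2\alpha^2N\le1/16$. The signs of this estimate are wrong on at most a $1/16$ fraction of the coordinates in expectation. By Fano's inequality applied to each coordinate, the output has at least $d/4$ nats of mutual information with $v_j$.

Conditionally on $Z$ and the other vectors, group privacy bounds this information by $\rho g^2$. The same bound holds unconditionally, since $v_j$ is independent of them. Hence $g\ge\sqrt{d/(4\rho)}\ge2$, and $n>N(g-1)\ge Ng/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{Amplification.} Assumption~\ref{ass:lpn} for the exponent $3s+1$ implies that the advantage on $\kappa^s$ samples is at most $\kappa^{-s}$. To see this, split $\kappa^{3s+1}$ samples into $\kappa^{2s+1}$ blocks. In each block, multiply the sign attached to each set $A$ by $\prod_{l\in A}w'_l$, for a fresh uniform key $w'$. The blocks become independent instances of the same type. Given a distinguisher with advantage above $\kappa^{-s}$, thresholding its acceptance frequency on the blocks has advantage $1-o(1)$ by Chebyshev's inequality.

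Take $\kappa=\lceil N^\gamma\rceil$ and $s=\lceil2/\gamma\rceil$, and fix the resulting $q$. Polynomial-size circuits then have advantage at most $N^{-2}$ on $N$ samples.

\paragraph{Encryption.} Let $\varsigma=(-1)^{q/2-1}$. To encrypt a sign $m$ under $w$, draw a noisy sample $(A,t)$. Output a vector $c\in\{0,\pm1\}^\kappa$ with support $A$, uniform subject to $\prod_{l\in A}c_l=\varsigma mt$. If a random sample is used instead, then $c$ is independent of $m$.

For a real encryption, the signs $z_l=c_lw_l$, $l\in A$, have density $1+\frac{\varsigma m}{2}\prod_lz_l$ with respect to the uniform law. For uniform signs and an even integer $u$,
\[
\E[z_1z_2(u+z_1+z_2)_+]=\tfrac14\big((u+2)_+-2u_++(u-2)_+\big)=\tfrac12\mathbf 1\{u=0\}.
\]
When the other $q-2$ signs sum to zero, their product is $\varsigma$. So $\E[(\sum_lz_l)_+\prod_lz_l]=\varsigma\chi$ under the uniform law, where $\chi=2^{1-q}\binom{q-2}{q/2-1}>0$. Consequently, for a constant $\chi_0$ depending only on $q$,
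\begin{equation}\label{eq:decrypt}
\E\big[\langle c,w\rangle_+\,\big|\,m,w\big]=\chi_0+\chi m/2 .
\end{equation}

\paragraph{The instance.} Let $\beta=1/400$, so that $Q=\lfloor\beta^2\sqrt N\rfloor$. Draw $\mu_1,\dots,\mu_N$ independently with density proportional to $(1-\mu^2)^{\beta-1}$ on $(-1,1)$. Then $\E|\mu_j|\ge\E\mu_j^2=1/(1+2\beta)\ge1-2\beta$. For each $i\le Q$, draw a uniform key $w_i$, a uniform sign $y_i$, and independent signs $b_{ij}$ with means $\mu_j$. Let $c_{ij}$ be an independent encryption of $y_ib_{ij}$ under $w_i$.

Let $B=\lceil\log_2N\rceil$, and let $\mathrm{bin}(j)\in\{\pm1\}^B$ encode $j$. An input has $Q$ blocks of length $\kappa$ and a last block of length $B+1$. The \emph{key input} $x_i$ has $w_i/\sqrt\kappa$ in block $i$. The \emph{index input} $x^{(j)}$ has $(\mathrm{bin}(j),1)/\sqrt{B+1}$ in the last block. All other entries are zero. Row $j$ of $W^*$ is
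\[
\big(\sqrt\kappa\,c_{1j},\ \dots,\ \sqrt\kappa\,c_{Qj},\ \sqrt{B+1}\,(\mathrm{bin}(j),1-B)\big).
\]
The network is $x\mapsto\langle a,\phi(x)\rangle$, where $\phi(x)=(W^*x)_+/(q\sqrt N)$. Every possible key input has $\|\phi(x)\|\le1$, and $\phi(x^{(j)})=e_j/(q\sqrt N)$.

With probability $\beta$, the task $\cD$ returns $(x_i,y_i)$ for a uniform $i$. Otherwise it returns $x^{(j)}$ for a uniform $j$, with a fresh label of mean $\mu_j$.

\paragraph{Part (a).} Let $o_j\in\{\pm1\}$ be the prediction of the learned classifier on $x^{(j)}$. Condition on the indices of the key and index inputs that form the sample. These indices are independent of the instance. Let $n_i$ be the number of copies of key input $i$. Let $\cJ$ be the set of $j$ for which $x^{(j)}$ was not sampled, and define
\[
X_i=\sum_{j\in\cJ}o_j(b_{ij}-\mu_j).
\]
For $j\in\cJ$, the output depends on $\mu_j$ only through $b_{1j},\dots,b_{Qj}$. So $\varphi(\mu)=\E[o_j\mid\mu_j=\mu]$ is a polynomial, and differentiating the likelihood gives $(1-\mu^2)\varphi'(\mu)=\E[o_j\sum_i(b_{ij}-\mu)\mid\mu_j=\mu]$. Integration by parts against the prior yields
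\begin{equation}\label{eq:fp}
\sum_{i\le Q}\E X_i=2\beta\sum_{j\in\cJ}\E[o_j\mu_j].
\end{equation}

Let $X_i'$ be the same statistic when all copies of $(x_i,y_i)$ in the sample are replaced by a fixed record. This experiment uses $w_i$ only through the $N$ noisy samples behind $c_{i1},\dots,c_{iN}$. A polynomial-size circuit can simulate it from those samples. If they are replaced by random samples, then $o$ is independent of $(b_{ij})_j$ given $\mu$, and so $\E|X_i'|\le\sqrt N$. Now consider the distinguisher that accepts with probability $|X_i'|/(2N)$. Its advantage is at most $N^{-2}$, so in the real experiment
\[
\E|X_i'|\le\sqrt N+2/N\le2\sqrt N .
\]
This holds uniformly in $i$ and the sampled indices, because the worst choice can be built into the circuit.

The learner is $(n_i,n_ie^{n_i}\delta)$-DP for groups of size $n_i$. Since $|X_i|\le2N$ and $\delta\le N^{-1/2}$,
\[
\E|X_i|\le e^{n_i}\E|X_i'|+2Nn_ie^{n_i}\delta\le4e^{2n_i}\sqrt N .
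\]
Now average over the sampled indices. The count $n_i$ is binomial with mean at most $\beta$, so $\E e^{2n_i}\le\exp(\beta(e^2-1))\le2$. At most $Q$ indices lie outside $\cJ$. By (\ref{eq:fp}),
\[
\frac1N\sum_{j=1}^N\E[o_j\mu_j]\le\frac{8Q\sqrt N}{2\beta N}+\frac QN\le4\beta+o(1).
\]
The accuracy on index inputs is $\frac12+\frac1{2N}\sum_j\E[o_j\mu_j]$. The overall accuracy is thus at most $\frac12+3\beta+o(1)\le0.51$.

\paragraph{An accurate gradient gives an accurate classifier.} At $a=0$, the hinge-loss gradient is zero in $W^*$ and is $-y\phi(x)$ in $a$. Let $\bar g=\E_\cD[y\phi(x)]$ and $\tau=\beta\chi/(2q)$. Given $\mu$, the vectors $y_i\phi(x_i)$ are independent and have norm at most one. By (\ref{eq:decrypt}), their mean is $\chi\mu/(2q\sqrt N)$. The index inputs contribute a vector of norm at most $N^{-1/2}$ to $\bar g$. Hence $\E\|\bar g-\tau\mu/\sqrt N\|^2=o(1)$.

Set $\alpha_*=\beta\tau/4$, and suppose that output weights $a$ satisfy
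\begin{equation}\label{eq:good}
\big(\E\|a-\bar g\|^2\big)^{1/2}\le3\alpha_* .
\end{equation}
Then $\E\|a/\tau-\mu/\sqrt N\|\le\beta$ for large $N$. The network predicts $\sign(a_j)$ on $x^{(j)}$, and
\[
|\mu_j|-\sign(a_j)\mu_j\le2|\mu_j-\sqrt Na_j/\tau| .
\]
By Cauchy--Schwarz, $\frac1N\sum_j\E[\sign(a_j)\mu_j]\ge1-4\beta$. So (\ref{eq:good}) implies accuracy at least $(1-\beta)(1-2\beta)\ge0.99$.

\paragraph{Part (b).} Run such a mechanism on $Q$ samples from $\cD$, and let $a$ be minus the block that it releases for the output weights. The mechanism contributes error $\alpha_*$ and sampling contributes $Q^{-1/2}$. Smoothing contributes at most $\eta\le\alpha_*$, because ReLU and clipping are $1$-Lipschitz. Thus (\ref{eq:good}) holds, which contradicts part (a).

\paragraph{Part (c).} Let $(\tilde x_l,\tilde y_l)_{l\le m}$ be the randomly labeled anchors. Let $\Pi$ project onto the span of their gradients. This span contains
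\[
\frac1m\sum_{l=1}^m2\Pr\nolimits_{\cD}[y=\tilde y_l\mid x=\tilde x_l]\;\tilde y_l\,\phi(\tilde x_l),
\]
which has mean $\bar g$ and total variance at most $2/m$. So $\E\|(I-\Pi)\bar g\|^2\le2/m$. B-GEP projects the empirical gradient by $\Pi$ and adds noise of variance $2/(n^2\rho)$ in each of at most $m$ directions, which is $\rho$-zCDP. One step of size one gives
\[
\E\|a-\bar g\|^2\le\frac2m+\frac1n+\frac{2m}{n^2\rho}.
\]
Take $\rho=1/(9\log(1/\delta))$, $m=\lceil\alpha_*^{-2}\rceil$ and $n=\lceil m/\sqrt\rho\rceil$. The bound is then at most $5\alpha_*^2$, and (\ref{eq:good}) holds.

\paragraph{Part (d).} Adding the same noise to all $N$ output weights, without projection, gives mean squared error at most $1/n+2N/(n^2\rho)$. This proves the first claim. For the second, apply Lemma~\ref{lem:pmw} to the single query $(x,y)\mapsto y\phi(x)$. The set of possible records has size at most $2(Q2^\kappa+N)$, whose logarithm is $O(N^\gamma)$. \qed

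\begin{remark}
The construction also applies to halfspace counting queries. Take every $y_i=1$ and replace ReLU by $u\mapsto\mathbf 1\{u>0\}$. Then (\ref{eq:decrypt}) holds with $\chi=2^{-q-1}\binom q{q/2}$ and another known $\chi_0$, and the proof of part (a) is unchanged. Under Assumption~\ref{ass:lpn}, no polynomial-time $(1,o(1/n))$-DP mechanism can therefore answer every list of $O(n^2)$ halfspace queries, in dimension $O(n^{1+2\gamma})$, to a sufficiently small constant accuracy.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fptas}}\label{app:fptas}

Suppose that such a mechanism exists. Fix $\gamma<\min\{1/4,c/(3C)\}$ and take the instance of Appendix~\ref{app:hard}, keeping its notation. We build a learner that contradicts Theorem~\ref{thm:hard}(a).

\paragraph{The dataset.} Every key input or index input can be described by $d=\kappa+B+1$ signs. Let $n$ be the largest multiple of $d$ that is at most $Q$. Given $n$ samples from $\cD$, replace each input by its description divided by $\sqrt d$. Add $n$ fixed records with label $0$, namely $n/d$ copies of each basis vector of $\R^d$.

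\paragraph{The model.} The first layer is a fresh Gaussian matrix $Z$ with $N_1=d^3$ rows. The other parameters are $G\in\R^{N_1\times d}$ and $a\in\R^N$, both initially zero. For a string of $d$ signs, let $\bar\phi$ be the value of $\phi$ on the input that it describes, or zero if it describes none. Define
\[
F(u,G,a,0)=\frac{\|u\|^2}{4\sqrt{N_1}},\qquad F(u,G,a,y)=-y\,\big\langle a,\bar\phi(\sign(G^\top u))\big\rangle\quad\text{for }y=\pm1 .
\]
At $a=0$, the only nonzero partial derivatives for $y=\pm1$ are those in $a$. The maps $H_t$ have polynomial-size circuits, and $p=2d^4+N\le2N$ for large $N$.

Run the mechanism with $\alpha=d^{-2}$ and $\rho=1/(9\log N)$. By the choice of $\gamma$, the $2n$ records satisfy (i) for large $N$. By (ii), the run takes time polynomial in $N$. It is $(1,1/N)$-DP.

\paragraph{The first step.} For a record with label $0$, the gradient $u/(2\sqrt{N_1})$ is clipped with probability $e^{-\Omega(N_1)}$, since $u\sim\cN(0,(1+\eta^2)I)$. So the first-layer block of the target is $Z/(4d\sqrt{N_1})$, up to an exponentially small mean squared error. The optimizer sets $G$ to $4d$ times the released block, and leaves $a$ and the first layer unchanged. Definition~\ref{def:scratch} permits this. Thus $G=Z/\sqrt{N_1}+E$, where $\E\|E\|_F^2=O(d^2\alpha^2)=O(d^{-2})$.

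\paragraph{The second step.} For a record $x\in\{\pm d^{-1/2}\}^d$,
\[
\frac{G^\top(Zx+\eta\xi)}{\sqrt{N_1}}-x=\Big(\frac{Z^\top Z}{N_1}-I\Big)x+\frac{\eta Z^\top\xi}{N_1}+\frac{E^\top(Zx+\eta\xi)}{\sqrt{N_1}} .
\]
The first two terms have expected norm $O(\sqrt{d/N_1})=O(1/d)$. By Cauchy--Schwarz, the third also has expected norm $O(1/d)$. By Markov's inequality, the sum has norm below $d^{-1/2}$ with probability $1-O(d^{-1/2})$. In that case $\sign(G^\top(Zx+\eta\xi))$ is exactly the description of the record.

Since $\|\bar\phi\|\le1$, the $a$-block of the second target is minus one half of the sample mean of $y\phi(x)$, up to $o(1)$ in mean square. Minus twice the released $a$-block therefore satisfies (\ref{eq:good}) for large $N$. The resulting classifier has accuracy at least $0.99$, which contradicts Theorem~\ref{thm:hard}(a). \qed

\end{document}
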